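# Selecting a motor task while tuning its quantized features: an exact asymptotic law for the wasted trials

Claude

*Autonomous unpublished manuscript*

## Abstract

*Objective.* When the features of a brain-controlled button are tuned during task selection, they may over-fit, and they may favor the tasks that already have the most data. We determine how many trials it costs to guard against both effects.

*Approach.* Each task may use the best of $M$ candidate features. The idle distribution is known, and each feature is quantized into $d$ cells that are equiprobable in the idle state. With $N$ trials, a strategy must return a near-best task with probability $1-\delta$, whatever the task distributions. We let $d\to\infty$ with $\log\log d\ll\log(1/\delta)$ and $\log(M/\delta)\ll d\ll N$. Trials are counted on subjects with independent features, a fixed number of which are informative. Each informative likelihood ratio is a fixed function with finite moments, multiplied by a bounded random factor drawn independently in each cell.

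*Main results.* For all but countably many values of the best performance, we find the number of trials that an inferior task must receive, up to a factor $1+o(1)$. One index algorithm attains it. An informative feature requires $(L!\,d^{L-1}\log(1/\delta)/I)^{1/L}$ trials, where the integer $L\ge2$ and the constant $I$ come from a moment problem. The uninformative features together require an explicit number of order $\sqrt{d\log(M/\delta)}$. The cost of the task is the largest of these numbers.

*Significance.* This is a counterpart of the Lai–Robbins law for arms whose complexity outgrows $\log(1/\delta)$. In this model the exponent of $d$ is always one of $1/2,\,2/3,\,3/4,\dots$, and an inferior task is discarded while almost all of its cells are still unobserved.

## 1. Introduction

A brain-controlled button is operated by imagining a movement, which a classifier must tell apart from the idle state. The movement that works best depends on the user, and finding it takes recording time. Fruitet, Carpentier, Munos and Clerc [1] treated this search as a bandit problem, in which the value of a task is the detection rate of its best classifier. For linear classifiers on $d$ fixed features and a budget $N$, their analysis of *UCB-classif* bounds the number of presentations of a task with gap $\Delta$ by $O(d\log N/\Delta^2)$.

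They kept the features fixed for two reasons. Features tuned on little data over-fit. Also, a task with more data gets better features, and so attracts still more data. They left open how to tune during selection. The underlying question is how long a task must be tried before one can be sure that no amount of tuning would make it the best.

For ordinary bandits, the corresponding question is answered by the law of Lai and Robbins [2, 3]. An inferior arm costs $\log(1/\delta)$ divided by a Kullback–Leibler divergence, and the KL-UCB index attains this cost [4]. Recent work gives optimal rates for very general testing and identification problems [5, 6]. In these results the model stays fixed as $\delta\to0$, so its size disappears from the leading term. Feature tuning belongs to the opposite regime, $d\gg\log(1/\delta)$. There, the general bounds for plug-in indices are linear in $d$, for detection rates [1] as for entropy [7].

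Distribution testing suggests that one can do better. Estimating the best detection rate on $d$ cells takes about $d/\log d$ samples in the worst case [9]. But a uniform distribution can be recognized from about $\sqrt d$ samples [10], and Huang and Meyn [11] found the exact error exponents of that problem. Their result is the closest to ours. In our terms it concerns one feature of a task that is identical to the idle state. Tolerant testing [12], instance-optimal uniformity testing [13] and the estimation of learnability [14] give related savings, determined up to constant or logarithmic factors.

We obtain the exact cost for tasks that are informative but inferior, when the strategy knows neither their distributions nor the level they must reach. The lower bound applies to every reliable strategy, and a single algorithm matches it. To our knowledge this law is new, including its constant for fixed non-uniform distributions and its higher orders $L\ge3$.

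The algorithm applies the KL-UCB principle to the *fingerprint* of the sample, that is, to the numbers of cells seen once, twice, and so on. Fitting a distribution to the fingerprint is an idea from [8, 17]. Our lower bound uses Poisson sampling and matched moments, as in [15, 16].

Section 2 gives the model and the algorithm. Section 3 states the law and its explicit cases, and section 4 discusses its scope. The proofs are in the appendix.

## 2. Material and methods

### 2.1. Candidate features

There are $K\ge2$ tasks, with $K$ fixed, and $M$ candidate features. A feature may stand for a choice of electrodes, frequency band and time window. Idle data can be recorded without presenting any cue, and we take the idle distribution as known.

Each feature is scaled to be uniform on $[0,1]$ in the idle state. It is then quantized into the cells $C_i=[(i-1)/d,\,i/d)$, where $d$ is a power of two. Presenting task $k$ gives an independent draw from an unknown law $P_k$ on $\{1,\dots,d\}^M$, with marginals $p_{k,1},\dots,p_{k,M}$.

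A tuned classifier chooses one feature and one set of cells. For a given feature, these are exactly the linear classifiers on the $d$ cell indicators.

### 2.2. Evaluation of performances

For a law $p$ on the cells, let $\nu_p=\frac1d\sum_i\delta_{dp(i)}$. This is the distribution of the likelihood ratio in the idle state. It belongs to the weakly compact set $\mathcal P$ of laws on $[0,\infty)$ with mean at most one.

A *criterion* is a weakly continuous function $R:\mathcal P\to\mathbb R$ that is maximal at $\delta_0$, the case of perfect separation. We write $R(p)$ for $R(\nu_p)$. The main example is the best *detection rate* with equally weighted classes,
$$R(\nu)=1-\tfrac12\int\min(y,1)\,\nu(dy).$$
The area under the optimal ROC curve is another criterion, as is the mutual information between the state and the cell. The value of task $k$ is $r_k=\max_aR(p_{k,a})$.

### 2.3. Modeling the problem

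A strategy makes $N$ adaptive presentations, possibly with randomization, and selects a task $\hat k$. Let $T_k$ be the number of presentations of task $k$.

The parameters $d$, $M$ and $\delta$ depend on $N$. Put $\alpha=\log M$ and $\beta=\log(1/\delta)$. As $N\to\infty$, we assume
$$d\to\infty,\qquad\log\log d=o(\beta),\qquad\alpha+\beta=o(d),\qquad d=o(N).\tag{1}$$
For example, one may take $\delta=1/N$, $M$ polynomial in $N$, and $\log N\ll d\ll N$.

A strategy is *reliable* if, for every $\Delta>0$ and all large enough $N$,
$$\sup_{P_1,\dots,P_K}\mathbb P\Big(r_{\hat k}<\max_kr_k-\Delta\Big)\le\delta.$$
Thus it may not miss a task whose merit appears only in one feature and only at the finest scale.

### 2.4. Subjects

An instance-dependent law needs instances that are defined for every $d$. A *profile* is a pair $(f,\xi)$, where:

- $f$ is a probability density on $[0,1]$ with $\int f^j<\infty$ for all $j$;
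- $\xi$ is a bounded nonnegative random variable with mean one.

The profile generates a law on the cells:
$$p(i)=\frac{W_i}{\sum_{i'}W_{i'}},\qquad W_i=f_i\xi_i,\qquad f_i=d\int_{C_i}f.\tag{2}$$
The $\xi_i$ are independent copies of $\xi$, drawn once before the session. If all the $W_i$ vanish, $p$ is taken to be uniform.

When $\xi\equiv1$, this is just a fixed distribution observed at increasing resolution. A Gaussian feature whose mean shifts during the task is an example. A non-constant $\xi$ adds structure at the scale of the cells. The *trivial* profile $(1,1)$ describes an uninformative feature.

A *subject* consists of a fixed integer $M_0$, with $1\le M_0\le M$, and a fixed profile for each task $k$ and each feature $a\le M_0$. The features $a>M_0$ have the trivial profile. All the random factors are independent, and $P_k$ is the product of its marginals. Probabilities under a subject include the draw of these factors.

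Let $R(f,\xi)$ be the criterion evaluated at the law of $f(X)\xi$, with $X$ uniform and independent of $\xi$. The *limit value* of a task is the largest $R(f,\xi)$ among its profiles. Let $r^*$ be the largest limit value. A task is *inferior* if its limit value is less than $r^*$.

### 2.5. The UCB-fingerprint algorithm

For $x,y\ge0$, let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$ be the divergence between Poisson laws, with the usual conventions at zero.

The algorithm gives each task an artificial clock. Its $n$th presentation is stamped with a time $\sigma_n$, whose increments are independent standard exponential variables. Fix a task and a feature with law $p$. The numbers $n_i(s)$ of observations in cell $i$ with stamp at most $s$ are then independent Poisson variables with means $sp(i)$.

Let $J$ be the largest power of two not exceeding $\beta^{1/4}$, and cut $[0,1]$ into $J$ equal *blocks*. For a union of cells $A$, define
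$$\Phi_{A,j}(s)=\#\{i:C_i\subset A,\ n_i(s)=j\},\qquad\phi_{A,j}(p,s)=\sum_{C_i\subset A}e^{-sp(i)}\frac{(sp(i))^j}{j!}.$$
The misfit of a candidate law $p$ is
$$D_s(p)=\sum_{\text{blocks }A}\ \sum_{j=1}^J\mathrm{kl}\big(\Phi_{A,j}(s),\phi_{A,j}(p,s)\big).$$

Let $S$ be the set of integer powers of $1+1/\beta$ that lie in $[1,d]$. Let $\hat\beta$ be the least $x\ge\beta$ such that
$$|S|\,(2x+3)^{J^2}e^{J^2-x}\le\delta/2.$$
Since $|S|\le1+2\beta\log d$ and $J^2\le\sqrt\beta$, condition (1) gives $\hat\beta\sim\beta$.

After $n$ presentations of task $k$, let $\hat p$ be the empirical law of its feature $a$. The confidence set $\mathcal C_{k,a}$ consists of the laws $p$ satisfying both
$$D_s(p)\le\hat\beta\quad\text{for all }s\in S\text{ with }s\le\sigma_n$$
and
$$\|p-\hat p\|_1\le w_n:=\sqrt{\frac dn}+\sqrt{\frac{2\log(4KMn^2/\delta)}n}.$$

**Table 1.** Pseudo-code of *UCB-fingerprint*.

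| Step | Action |
|---|---|
| 1 | Present every task once. |
| 2 | For each task, compute $B_k=\max_a\sup_{p\in\mathcal C_{k,a}}R(p)$, with $\sup\emptyset=-\infty$. |
| 3 | Present a task that maximizes $B_k$. Return to step 2 until $N$ trials are spent. |
| 4 | Select a task with the most presentations. |

The algorithm is not given the profiles, $M_0$ or $r^*$.

## 3. Results

### 3.1. The order and the information of a profile

Fix a profile and put $\mu_j=\mathbb E\xi^j$. Write $m_j(G)$ for the $j$th moment of a law $G$. A *kernel* is a measurable family $\Gamma=(\Gamma_x)_{x\in[0,1]}$ of laws on $[0,\infty)$. It describes an alternative fine structure, which may depend on the location $x$.

Let $\mathcal G_\ell$ be the set of kernels with $m_j(\Gamma_x)=\mu_j$ for all $x$ and all $1\le j\le\ell$. For $\Gamma\in\mathcal G_1$, let $R(f,\Gamma)$ be the criterion at the law of $f(X)Z$, where $Z\sim\Gamma_X$ given $X$. The best value compatible with the first $\ell$ moments is
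$$\rho_\ell=\sup_{\Gamma\in\mathcal G_\ell}R(f,\Gamma).$$
Put $\mathrm{kl}_+(x,y)=\mathrm{kl}(x,\max(x,y))$. For $\ell\ge2$, define
$$c_\ell(\Gamma)=\int_0^1f(x)^\ell\,\mathrm{kl}_+\big(\mu_\ell,m_\ell(\Gamma_x)\big)\,dx,$$
$$I_\ell(r)=\inf\{c_\ell(\Gamma):\Gamma\in\mathcal G_{\ell-1},\ R(f,\Gamma)\ge r\}.$$

**Proposition 1.** *The sequence $\rho_\ell$ is nonincreasing, starts at $\rho_1=R(\delta_0)$ and tends to $R(f,\xi)$. If $\rho_L<r<\rho_{L-1}$, then $0<I_L(r)<\infty$.*

Call $r$ *regular* for the profile if $\rho_L<r<\rho_{L-1}$ for some $L\ge2$ and $I_L$ is continuous at $r$. We call this $L$ the *order*.

Each $I_L$ is monotone, so all but countably many $r\in(R(f,\xi),R(\delta_0)]$ are regular. The detection rate is affine, which makes $I_L$ convex. For that criterion, the only exceptions are the numbers $\rho_\ell$.

If $r^*$ is regular for the profile of feature $a\le M_0$ of task $k$, with order $L$, set
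$$t_{k,a}=\left(\frac{L!\;d^{L-1}\log(1/\delta)}{I_L(r^*)}\right)^{1/L}.\tag{3}$$

The trivial profile has order two. Averaging a kernel over $x$ and using Jensen's inequality gives $I_2(r^*)=\mathrm{kl}(1,\kappa)$, where
$$\kappa=\inf\{m_2(G):m_1(G)=1,\ R(G)\ge r^*\}.$$
So $1<\kappa<\infty$ when $r^*$ is regular for this profile. If $M>M_0$, let $\tau>0$ and $u\in(1,\kappa)$ be the unique solution of
$$\tau\,\mathrm{kl}(u,1)=\log M,\qquad\tau\,\mathrm{kl}(u,\kappa)=\log(1/\delta),\tag{4}$$
and set $t_0=\sqrt{2d\tau}$. Adding the two equations shows that $\tau\asymp\alpha+\beta$. If $M=M_0$, set $t_0=0$. The two divergences in (4) are twice the error exponents of [11].

### 3.2. The exact cost of an inferior task

**Theorem 1.** *Let $R$ be a criterion and assume (1). Then UCB-fingerprint is reliable.*

*Moreover, fix a subject as in section 2.4 and an inferior task $k$. Suppose that $r^*$ is regular for every profile of this task, and put*
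$$t_k=\max\{t_0,\,t_{k,1},\dots,t_{k,M_0}\}.$$

1. *Every reliable strategy satisfies $\mathbb P\big(T_k\le(1-\eta)t_k\big)\to0$ for every $\eta>0$.*
2. *UCB-fingerprint satisfies $T_k/t_k\to1$ in probability.*

To read formula (3), note that after $t\ll d$ trials the number of cells seen exactly $j$ times is of order $t^j/d^{j-1}$. These cells reveal the $j$th moment of the likelihood ratio. The first $L-1$ moments are compatible with the task being the best, so it cannot be discarded until about $\log(1/\delta)$ cells have been seen $L$ times.

### 3.3. Fixed distributions

For the detection rate and $\xi\equiv1$, the moment problem has a closed form. Among nonnegative $Z$ with mean $1$ and variance $v$, the minimum of $\mathbb E\min(yZ,1)$ is given by Scarf's formula [18]:
$$\psi(y,v)=\begin{cases}1/(1+v)&\text{if }y(1+v)\ge2,\\[2pt]\frac12\Big(1+y-\sqrt{(1-y)^2+y^2v}\Big)&\text{otherwise.}\end{cases}$$
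In the first case it is attained when $Z\in\{0,1+v\}$. In the second it is attained when $|yZ-1|$ is constant.

**Corollary 1.** *In theorem 1, let $R$ be the detection rate, let $r^*<1$, and suppose that every profile of the inferior task $k$ has $\xi\equiv1$. Then regularity holds automatically, and $t_{k,a}=\sqrt{2d\log(1/\delta)/I}$, where*
$$I=\inf\Big\{\int f^2\big(v-\log(1+v)\big)\ :\ v(\cdot)\ge0,\ \int\psi\big(f(x),v(x)\big)\,dx\le2(1-r^*)\Big\}.$$
*In (4), $\kappa=1+(4r^*-2)^2$ if $r^*\le3/4$, and $\kappa=1/(2-2r^*)$ otherwise.*

Indeed, two moments determine a point mass, so $\rho_2=R(f,1)<r^*<1=\rho_1$. Scarf's formula then applies at each $x$.

With $\delta=1/N$ and $M$ polynomial in $N$, such a task costs an amount of order $\sqrt{d\log N}$. This is the square root of the order in the bound of [1], which covers a single set of features.

### 3.4. Higher orders

Orders above two do occur for the detection rate. Take $f\equiv1$, and let $\xi$ equal $5/4$ with probability $4/5$ and $0$ otherwise. This task avoids a random fifth of the cells, and its rate is $0.6$.

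Scarf's formula gives $\rho_2=0.625$. The polynomial $z(z-5/4)^2$ is nonnegative on $[0,\infty)$ and has mean zero under $\xi$. So three moments determine $\xi$, and $\rho_3=0.6$. The cost of this feature is therefore of order
$$d^{1/2}\beta^{1/2}\quad\text{if }0.625<r^*<1,\qquad\qquad d^{2/3}\beta^{1/3}\quad\text{if }0.6<r^*<0.625.$$

The order can be arbitrarily large. Take $f\equiv1$ and $\xi$ uniform on $[0,2]$. The component of $\min(z,1)$ orthogonal to the polynomials of degree at most $\ell$ is bounded and nonzero. Subtracting a small multiple of it from the density preserves $\ell$ moments and raises the rate. Hence $\rho_\ell>R(f,\xi)$ for every $\ell$, and $L\to\infty$ as $r^*$ decreases to $R(f,\xi)$.

## 4. Discussion and perspectives

Theorem 1 puts a price on each of the two risks raised in [1]. The risk of neglecting a task that would improve with more data is paid for by (3). The risk of over-fitting enters through $\log M$ in (4). If $\log M=o(\log(1/\delta))$, then $t_0$ is to first order the cost of a single uninformative feature. In all cases $t_k=o(d)$, whereas the confidence term of *UCB-classif* exceeds one during the first $d$ presentations of a task.

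The assumptions play different roles. Reliability holds for arbitrary task distributions. The upper bound on $T_k$ uses only the marginals (2), so it allows any dependence between features. Independence of the features is used only for the lower bound. When $\xi$ is not constant, that bound averages over the fine structure. When all the factors equal one, it concerns a deterministic subject.

The result also has limits. It is asymptotic and gives no rate of convergence, so it does not predict the outcome of a 60-trial session. It assumes a known idle distribution and quantized features, and it does not cover an SVM on unquantized inputs. We have not studied the cost of computing the index.

Two extensions seem natural. One is the regime $d\asymp\log(1/\delta)$, which lies between (3) and the classical law. The other is the selection of pairs or triplets of tasks, also proposed in [1]. There, cells visited by two different tasks should carry information as well.

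## Appendix. Analysis of UCB-fingerprint and the lower bound

We use the representation
$$\mathrm{kl}(x,y)=\sup_\theta\{\theta x-(e^\theta-1)y\}.$$
The function $\mathrm{kl}_+$ is the same supremum over $\theta\le0$. Both functions are therefore convex, lower semicontinuous and homogeneous of degree one. In particular, merging blocks cannot increase a sum of divergences.

We also use $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. The function $\mathrm{kl}_+$ is continuous on $[0,\infty)^2$, is nondecreasing in $y$, and tends to infinity with $y$.

Since $\mathcal P$ is compact, $R$ is uniformly continuous for the bounded Lipschitz metric. It is thus also uniformly continuous for the larger Wasserstein metric $\mathsf W_1$.

### A.1. High probability bound for the fingerprint

The following bound has the same form as the deviation inequalities for sums of divergences in [19].

**Lemma 1.** *If a feature has law $p$, then for all $s,x>0$,*
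$$\mathbb P\big(D_s(p)\ge x\big)\le(2x+3)^{J^2}e^{J^2-x}.$$

*Proof.* The cells are independent, and each contributes to at most one $\Phi_{A,j}$. Using $1+z\le e^z$ in each cell gives, for any real numbers $\theta_{A,j}$,
$$\mathbb E\exp\sum_{A,j}\big(\theta_{A,j}\Phi_{A,j}-(e^{\theta_{A,j}}-1)\phi_{A,j}\big)\le1.\tag{A.1}$$
Coordinates with $\phi_{A,j}=0$ vanish almost surely and can be ignored.

Consider a coordinate with mean $\phi>0$. For $\theta=\log(y/\phi)$, the function $z\mapsto\theta z-(e^\theta-1)\phi$ is the tangent to $\mathrm{kl}(\cdot,\phi)$ at $y$. Retain the points $y>0$ at which $\mathrm{kl}(y,\phi)$ is an integer between $0$ and $\lceil x\rceil$. There are at most $2x+3$ of them.

Given $z\ge0$, take the retained point between $\phi$ and $z$ that is nearest to $z$. Its tangent, evaluated at $z$, is at least $\min(\mathrm{kl}(z,\phi),x)-1$.

So if $D_s(p)\ge x$, the sum in (A.1) is at least $x-J^2$ for one of at most $(2x+3)^{J^2}$ deterministic choices of $\theta$. Markov's inequality and a union bound finish the proof. ∎

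**Reliability.** We have $\mathbb E\|\hat p-p\|_1\le\sqrt{d/n}$. McDiarmid's inequality then gives
$$\mathbb P(\|\hat p-p\|_1>w_n)\le\frac{\delta}{4KMn^2}.$$
Fix one pair $(k^*,a^*)$ that maximizes $R(p_{k,a})$. Let $\Omega$ be the event that all the $L^1$ bounds hold, for every task, feature and $n$, and that this pair satisfies $D_s(p_{k^*,a^*})\le\hat\beta$ for every $s\in S$. Then $\mathbb P(\Omega)\ge1-\delta$. On $\Omega$,
$$B_{k^*}\ge\max_kr_k\quad\text{at all times.}\tag{A.2}$$

Since $\mathsf W_1(\nu_p,\nu_{p'})\le\|p-p'\|_1$, there is an $\varepsilon>0$, independent of $d$, such that $\|p-p'\|_1\le\varepsilon$ implies $|R(p)-R(p')|\le\Delta$. By (1), there is a constant $C$ such that $2w_n\le\varepsilon$ for all $n\ge Cd$.

On $\Omega$, a task with gap larger than $\Delta$ is therefore presented at most $Cd+1$ times. For large $N$ this is less than $N/K$, so the task is not selected. ∎

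### A.2. The moment problem

Fix a profile and an integer $\ell\ge2$.

**Lemma 2.** *Let $\omega_n$ be laws of pairs $(X,Y_n)$, with $X$ uniform on $[0,1]$, $Y_n\ge0$ and $\mathbb EY_n=1$. Let $0\le\lambda_n\to0$, and put*
$$h_{n,j}(A)=\mathbb E\big[Y_n^je^{-\lambda_nY_n};\,X\in A\big].$$
*Suppose that:*

- *$h_{n,j}(A)\to\mu_j\int_Af^j$ for every dyadic interval $A$ and every $1\le j<\ell$;*
- *for every partition of $[0,1]$ into equal dyadic intervals, $\limsup_n\sum_A\mathrm{kl}_+\big(\mu_\ell\int_Af^\ell,\,h_{n,\ell}(A)\big)\le c$, where $c<\infty$;*
- *$\liminf_nR(\mathrm{law}(Y_n))\ge r$.*

*Then some $\Gamma\in\mathcal G_{\ell-1}$ satisfies $R(f,\Gamma)\ge r$ and $c_\ell(\Gamma)\le c$.*

*Proof.* By tightness, a subsequence of $\omega_n$ converges weakly to a law $\omega=dx\,\omega_x(dy)$. The measures $e^{-\lambda_ny}\omega_n$ have the same limit, because the weighting removes mass at most $\lambda_n$.

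The second hypothesis, for the trivial partition, bounds the $\ell$th moments of the weighted measures. Lower powers of $y$ are therefore uniformly integrable. Dyadic strips have $\omega$-null boundaries, so
$$\int_Am_j(\omega_x)\,dx=\mu_j\int_Af^j\quad(j<\ell),\qquad\int_Am_\ell(\omega_x)\,dx\le\liminf_nh_{n,\ell}(A).$$
Thus $m_j(\omega_x)=\mu_jf(x)^j$ almost everywhere, for $j<\ell$. In particular $\omega_x=\delta_0$ for almost every $x$ with $f(x)=0$.

Let $\Gamma_x$ be the image of $\omega_x$ under $y\mapsto y/f(x)$. Where $f=0$, and on the exceptional null set, use the law of $\xi$ instead. Then $\Gamma\in\mathcal G_{\ell-1}$, and continuity of $R$ gives $R(f,\Gamma)\ge r$.

Let $E_g$ denote averaging over the dyadic intervals of length $2^{-g}$. Monotonicity, continuity and homogeneity of $\mathrm{kl}_+$ give
$$\int_0^1\mathrm{kl}_+\big(E_g[\mu_\ell f^\ell],\,E_g[m_\ell(\omega_\cdot)]\big)\,dx\le c.$$
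Let $g\to\infty$. Lebesgue's differentiation theorem and Fatou's lemma give $c_\ell(\Gamma)\le c$. ∎

Call a kernel *simple* if it takes finitely many values, each of bounded support, and equals the law of $\xi$ on $\{f>H\}$ for some finite $H$. A simple kernel has finite cost $c_\ell$.

We use Richter's theorem [20]: given a probability measure and finitely many integrable functions, some finitely supported probability measure gives those functions the same integrals.

**Lemma 3.** *For every $\Gamma\in\mathcal G_{\ell-1}$ and $\varepsilon>0$, there is a simple $\Gamma'\in\mathcal G_{\ell-1}$ such that*
$$m_\ell(\Gamma'_x)\ge\mu_\ell\ \text{ for all }x,\qquad R(f,\Gamma')\ge R(f,\Gamma)-\varepsilon,\qquad c_\ell(\Gamma')\le(1+\varepsilon)c_\ell(\Gamma).$$
*If $c_\ell(\Gamma)=0$, we may take $\Gamma'\in\mathcal G_\ell$.*

*Proof.* We make three changes. Each can be made to alter $R$ arbitrarily little.

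*Finitely many values.* For small $\gamma>0$, split $\{\gamma\le f\le1/\gamma\}$ into finitely many sets, on each of which $f$ varies by a factor at most $1+\gamma$. On each such set of positive measure, replace $\Gamma_x$ by its average $G$. Everywhere else, use the law of $\xi$.

The moments below $\ell$ are preserved. By convexity, the cost grows by a factor at most $(1+\gamma)^\ell$. If $f$ were constant on one of these sets, averaging there would not change the law of $f(X)Z$. Hence this law moves in $\mathsf W_1$ by at most $2\gamma+2\int_{f\notin[\gamma,1/\gamma]}f$, which tends to zero with $\gamma$.

*Bounded supports.* Apply Richter's theorem to each $G$. Preserve its moments below $\ell$, its $\ell$th moment if finite, and the integrals of finitely many bounded continuous functions. The new law can thus be taken in any weak neighborhood of $G$. The cost is unchanged, unless it was infinite.

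*Raising the last moment.* Suppose that $m_\ell(G)<\mu_\ell$. Let $G^\circ$ be $G$ mixed with a small positive proportion of the law of $\xi$, and put $b=\mu_\ell-m_\ell(G^\circ)>0$. The support of $G^\circ$ has more than $\ell$ points. Otherwise the moments of orders $0,\dots,\ell-1$ would force $G$ to be the law of $\xi$, by the Vandermonde determinant.

So for each $z_0>0$ there is a unique polynomial $q$ of degree less than $\ell$ such that
$$\int z^jq\,dG^\circ=z_0^{\,j-\ell}\qquad(0\le j<\ell).$$
As $z_0\to\infty$, this polynomial tends to zero uniformly on the bounded support of $G^\circ$. Put $b'=b/(1-\int z^\ell q\,dG^\circ)$. For large $z_0$,
$$(1-b'q)\,G^\circ+b'z_0^{-\ell}\,\delta_{z_0}$$
is a probability measure with moments $\mu_1,\dots,\mu_\ell$, and it tends weakly to $G^\circ$. Use it in place of $G$. The cost is unchanged.

Finally, if the original cost was zero, every value now has $\ell$th moment exactly $\mu_\ell$. ∎

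**Proof of proposition 1.** The laws $(1-1/z)\delta_0+\delta_z/z$ have mean one and tend to $\delta_0$ as $z\to\infty$. So $\rho_1=R(\delta_0)$.

The sets $\mathcal G_\ell$ decrease. If $\Gamma^\ell\in\mathcal G_\ell$ for each $\ell$, the method of moments shows that every $\Gamma^\ell_x$ tends weakly to the law of the bounded variable $\xi$. Hence $\rho_\ell\to R(f,\xi)$.

If $r<\rho_{L-1}$, lemma 3 gives a simple kernel in $\mathcal G_{L-1}$ with value at least $r$. So $I_L(r)<\infty$.

Suppose that $I_L(r)=0$, and take admissible kernels whose costs tend to zero. Apply lemma 2 to the corresponding pairs $(X,f(X)Z)$, with $\lambda_n=0$ and $c=0$. Its second hypothesis follows from Jensen's inequality. We obtain a kernel of cost zero and value at least $r$. Lemma 3 then gives $\rho_L\ge r$. ∎

### A.3. Two estimates for the subject model

Let $\Gamma\in\mathcal G_1$ be simple, with constant $H$. The *model* $\Gamma$ is (2) with independent factors $\xi_i\sim G_i$, where
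$$G_i=d\int_{C_i}\Gamma_x\,dx\quad\text{if }f_i\le2H,\qquad G_i=\mathrm{law}(\xi)\quad\text{otherwise.}$$
The subject's own model is that of the constant kernel $\mathrm{law}(\xi)$.

Let $i(x)$ be the index of the cell containing $x$. By Lebesgue's differentiation theorem, for almost every $x$,
$$f_{i(x)}\to f(x),\qquad G_{i(x)}\to\Gamma_x\ \text{ in total variation.}\tag{A.3}$$
Put $\bar W=\frac1d\sum_iW_i$.

**Lemma 4.** *In the model $\Gamma$, for each $\varepsilon>0$ there is a $c>0$ such that, for large $d$,*
$$\mathbb P\big(|\bar W-1|>\varepsilon\ \text{ or }\ |R(p)-R(f,\Gamma)|>\varepsilon\big)\le e^{-cd}.$$

*Proof.* We have $\mathbb E\bar W=1$ and $\sum_if_i^2\le d\int f^2$, and the factors are uniformly bounded. Hoeffding's inequality therefore controls $\bar W$.

Let $g$ be bounded and Lipschitz. By (A.3), the mean of $\frac1d\sum_ig(W_i)$ tends to $\mathbb Eg(f(X)Z)$. Hoeffding's inequality controls its deviations at an exponential rate in $d$.

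When $\bar W>0$, the empirical law of the $W_i$ is within $\mathsf W_1$-distance $|\bar W-1|$ of $\nu_p$. Finally, every weak neighborhood contains one defined by finitely many bounded Lipschitz functions. ∎

**Lemma 5.** *Let $\ell\ge2$, and let $\Gamma,\Gamma'\in\mathcal G_{\ell-1}$ be simple with the same $H$. Suppose that $\lambda\to0$ and $d\lambda^\ell\to\infty$. Given the weights, let the $n_i$ be independent Poisson variables with means $\lambda W_i$. Let $\Lambda$ be the log-likelihood ratio of $(n_i)$, for the model $\Gamma$ against the model $\Gamma'$, with the weights integrated out. Then, in probability under $\Gamma$,*
$$\frac{\ell!}{d\lambda^\ell}\,\Lambda\to\int_0^1f(x)^\ell\,\mathrm{kl}\big(m_\ell(\Gamma_x),m_\ell(\Gamma'_x)\big)\,dx.$$

*Proof.* The counts are independent in both models. Cells with $f_i=0$ or $f_i>2H$ contribute nothing to $\Lambda$. In any other cell, the count has law
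$$\pi(j)=\frac{(\lambda f_i)^j}{j!}\int z^je^{-\lambda f_iz}\,G_i(dz)$$
under $\Gamma$, and an analogous law $\pi'$ under $\Gamma'$. Put $\zeta=\log(\pi/\pi')$.

All the laws $G_i$ and $G_i'$ have mean one and support in a fixed interval $[0,z_0]$. So their $j$th moments lie in $[1,z_0^j]$. Their moments below $\ell$ agree. Expanding the exponential gives, uniformly in $i$,
$$\zeta(j)=O(\lambda^{\ell-j})\ \ (j<\ell),\qquad\zeta(\ell)=\log\frac{m_\ell(G_i)}{m_\ell(G_i')}+O(\lambda),\qquad\zeta(j)=O(j)\ \ (j>\ell).$$
Also $\pi(j)$ and $\pi'(j)$ are at most $(2Hz_0\lambda)^j/j!$.

Now $\mathbb E\zeta(n_i)=\sum_j\mathrm{kl}(\pi(j),\pi'(j))$. A term with $j<\ell$ is $O(\pi(j)\zeta(j)^2)=O(\lambda^{2\ell-j})$. The terms with $j>\ell$ sum to $O(\lambda^{\ell+1})$. Hence
$$\mathbb E\zeta(n_i)=\frac{(\lambda f_i)^\ell}{\ell!}\,\mathrm{kl}\big(m_\ell(G_i),m_\ell(G_i')\big)+O(\lambda^{\ell+1}).$$
The same estimates give $\mathbb E\zeta(n_i)^2=O(\lambda^\ell)$.

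Sum over the cells. By (A.3) and bounded convergence, the normalized mean of $\Lambda$ has the stated limit. Its normalized variance is $O(1/(d\lambda^\ell))$, which tends to zero. ∎

### A.4. Theoretical performances of UCB-fingerprint

Fix $\eta>0$. We show that $\mathbb P\big(T_k\le\lceil(1+2\eta)t_k\rceil\big)\to1$.

By lemma 4 and (A.2), there is a sequence $\varepsilon_N\to0$ such that, with probability tending to one, some index exceeds $r^*-\varepsilon_N$ at all times. Say that a feature of task $k$ *survives at time $s$* if some law $p$ satisfies
$$D_s(p)\le\hat\beta\qquad\text{and}\qquad R(p)\ge r^*-\varepsilon_N.$$
We regard each task's observations and stamps as an infinite sequence drawn in advance, so this is defined for every $s$.

With $\lambda=s/d$, put
$$F_j(A)=\frac{j!\,\Phi_{A,j}(s)}{d\lambda^j},\qquad h_j(A)=\frac{j!\,\phi_{A,j}(p,s)}{d\lambda^j}.$$
For $Y=dp(i(X))$, we have $h_j(A)=\mathbb E[Y^je^{-\lambda Y};X\in A]$, as in lemma 2.

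**The features $a\le M_0$.** Let $s$ be the first point of $S$ that is at least $(1+\eta)t_{k,a}$, and write $I=I_L(r^*)$. Then $\lambda\to0$ and
$$\frac{d\lambda^L}{L!}\sim(1+\eta)^L\,\frac\beta I\to\infty.\tag{A.4}$$

We first check that, for every dyadic interval $A$ and every $1\le j\le L$,
$$F_j(A)\to\mu_j\int_Af^j\quad\text{in probability.}\tag{A.5}$$
For any $j$, the average $\frac1d\sum_{C_i\subset A}W_i^j$ has mean tending to $\mu_j\int_Af^j$, and variance $O(1/d)$. Moreover $\bar W\to1$ in probability, and $0\le y^j(1-e^{-\lambda y})\le\lambda y^{j+1}$. So the conditional mean of $F_j(A)$ given the weights has the limit in (A.5). Its conditional variance is at most $j!/(d\lambda^j)$ times that mean, since $\Phi_{A,j}$ is a sum of independent indicators. This proves (A.5).

Every subsequence has a further subsequence along which these countably many limits hold almost surely. Fix such a realization, and suppose that the feature survives at $s$ for infinitely many $N$. Consider the witnessing laws $p$.

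Any fixed dyadic partition is eventually coarser than the blocks, and eventually $L\le J$. Merging blocks gives
$$\sum_A\mathrm{kl}\big(F_j(A),h_j(A)\big)\le\frac{j!\,\hat\beta}{d\lambda^j}\qquad(1\le j\le L).$$
For $j<L$, the right side tends to zero by (A.4). Hence $h_j(A)\to\mu_j\int_Af^j$.

For $j=L$, the right side tends to $c=I/(1+\eta)^L$. In particular the $h_L(A)$ are bounded. Since $\mathrm{kl}_+\le\mathrm{kl}$ and $\mathrm{kl}_+$ is continuous, the second hypothesis of lemma 2 holds with this $c$.

That lemma gives a kernel in $\mathcal G_{L-1}$ with value at least $r^*$ and cost at most $c<I$. This contradicts the definition of $I$. So the probability that the feature survives at $s$ tends to zero.

**The features $a>M_0$.** Let $s$ be the first point of $S$ that is at least $(1+\eta)t_0$. Then $\lambda\to0$ and $d\lambda^2/2\sim(1+\eta)^2\tau$. Let $p_0$ be the uniform law.

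Apply lemma 1 with a union bound, recalling that $J^2\le\sqrt\beta$. With probability tending to one, all these features satisfy
$$D_s(p_0)\le\alpha+(\alpha+\beta)^{3/4}=\alpha+o(\tau).\tag{A.6}$$

We claim that, for large $N$, no fingerprint satisfying (A.6) allows survival at $s$. Suppose otherwise along a subsequence, with witnesses $p$. Merge all the blocks, so that $A=[0,1]$.

The terms with $j=1$ give $\mathrm{kl}(F_1,e^{-\lambda})=O(\lambda)$ and $\mathrm{kl}(F_1,h_1)=O(\lambda)$. So $h_1\to1$.

The terms with $j=2$ show that $F_2$ and $h_2$ are bounded. Pass to a subsequence on which $F_2\to F$, $h_2\to h$ and $u\to\bar u\in[1,\kappa]$. By (4),
$$\mathrm{kl}(F,1)\le\frac{\mathrm{kl}(\bar u,1)}{(1+\eta)^2},\qquad\mathrm{kl}(F,h)\le\frac{\mathrm{kl}(\bar u,\kappa)}{(1+\eta)^2}.\tag{A.7}$$
As in the proof of lemma 2, a weak limit $G$ of the $\nu_p$ has mean one, second moment at most $h$, and $R(G)\ge r^*$. Therefore $h\ge\kappa$.

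The first inequality in (A.7) gives $F\le\bar u$, strictly if $\bar u>1$. Since $F\le\bar u\le\kappa\le h$, we have $\mathrm{kl}(F,h)\ge\mathrm{kl}(\bar u,\kappa)$. The second inequality then forces $\bar u=\kappa$ and $F=h$. But $\bar u=\kappa>1$ gives $F<\kappa\le h$. This contradiction proves the claim.

**Conclusion.** All the times $s$ used above are at most $(1+1/\beta)(1+\eta)t_k$. Let $n=\lceil(1+2\eta)t_k\rceil$. With probability tending to one, $\sigma_n$ exceeds all these times and each feature fails to survive at its time. After $n$ presentations we then have $B_k\le r^*-\varepsilon_N$, and task $k$ is not presented again.

Together with reliability and part 1, proved next, this gives part 2 of theorem 1. ∎

### A.5. Lower bound for all reliable strategies

Fix $\eta\in(0,1)$. It suffices to treat separately $t=t_{k,a}$, for each $a\le M_0$, and $t=t_0$ when $M>M_0$. Let $\mathcal A=\{a\}$ in the first case and $\mathcal A=\{M_0+1,\dots,M\}$ in the second. Put
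$$n=\lfloor(1-\eta)t\rfloor,\qquad s=(1-\eta/2)t,\qquad\lambda=s/d.$$

**A Poisson representation.** The features of task $k$ are independent. We may therefore generate the observations of each feature in $\mathcal A$ separately, as the successive cell labels of independent Poisson processes with rates $W_i/d$. If all its weights vanish there are no arrivals, and we draw its uniform observations directly.

Let $\mathcal E$ be the event that:

- $T_k\le n$;
- $\hat k\ne k$;
- each feature in $\mathcal A$ has at least $n$ arrivals by time $s$.

Under the subject, the second condition has probability tending to one, by reliability and lemma 4. So does the third. For a single feature this follows from $\bar W\to1$. For the trivial features, the failure probability is at most $Me^{-cs}$ for some $c>0$, and $\alpha=o(t_0)$ by (1). It is therefore enough to prove that $\mathbb P(\mathcal E)\to0$.

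The event $\mathcal E$ depends only on these processes up to time $s$, the remaining data, and the strategy's randomization. The last two are independent of the processes, and we never change their law. Given the cell counts at time $s$, the arrival times are uniform in every model. So, on this information, the likelihood ratio between two models of one feature is that of its counts. This is the ratio studied in lemma 5.

Let $\mathbb P_{a,\Gamma}$ denote the law obtained by giving feature $a$ of task $k$ the model $\Gamma$. Suppose that $R(f,\Gamma)>r^*$. By lemma 4, task $k$ then beats every other task by a fixed margin, except with probability $O(e^{-cd})$. Reliability and $\beta=o(d)$ give, for large $N$ and uniformly in $a\in\mathcal A$,
$$\mathbb P_{a,\Gamma}(\mathcal E)\le2e^{-\beta}.\tag{A.8}$$
We also use the following change of measure. If $\Lambda=\log(d\mathbb Q/d\mathbb Q')$ on the information above, then for every $x$,
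$$\mathbb Q(\mathcal E)\le\mathbb Q(\Lambda>x)+e^x\,\mathbb Q'(\mathcal E).\tag{A.9}$$

**The case $t=t_{k,a}$.** Write $I=I_L(r^*)$. By continuity of $I_L$ and lemma 3, there is a simple $\Gamma\in\mathcal G_{L-1}$ such that
$$R(f,\Gamma)>r^*,\qquad m_L(\Gamma_x)\ge\mu_L\ \text{ for all }x,\qquad c_L(\Gamma)\le(1+\eta/2)I.$$
Apply lemma 5 to the subject's model against $\Gamma$. The middle condition makes its limit equal to $c_L(\Gamma)$. So, in probability under the subject,
$$\frac\Lambda\beta\to(1-\eta/2)^L\,\frac{c_L(\Gamma)}I\le1-\frac\eta2.$$
Now (A.8) and (A.9), with $x=(1-\eta/4)\beta$, give $\mathbb P(\mathcal E)\to0$.

**The case $t=t_0$.** It suffices to argue along subsequences on which $u\to\bar u\in[1,\kappa]$. Put $\chi=(1-\eta/2)^2<1$, so that $d\lambda^2/2=\chi\tau$.

By regularity, lemma 3 and averaging over $x$, there is a law $G$ with bounded support, mean one and $R(G)>r^*$, whose second moment $\kappa'\ge\kappa$ is as close to $\kappa$ as we wish. We identify a law with the corresponding constant kernel.

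Define an intermediate law $G^\circ$ as follows. If $\bar u<\kappa$, it is the mixture of $\delta_1$ and $G$ with second moment $\bar u$. If $\bar u=\kappa$, it is $G$ itself. Take $\kappa'$ close enough to $\kappa$ that
$$\chi\,\mathrm{kl}(\bar u,\kappa')<\mathrm{kl}(\bar u,\kappa)\quad\text{if }\bar u<\kappa,\tag{A.10}$$
$$\chi\,\mathrm{kl}\big(m_2(G^\circ),1\big)<\mathrm{kl}(\bar u,1)\quad\text{if }\bar u>1.\tag{A.11}$$

*First, $\mathbb P_{a,G^\circ}(\mathcal E)\to0$ uniformly in $a\in\mathcal A$.* If $\bar u=\kappa$, this is (A.8). Otherwise, apply lemma 5 to $G^\circ$ against $G$. By (4) and (A.10), in probability under $G^\circ$,
$$\frac\Lambda\beta\to\chi\,\frac{\mathrm{kl}(\bar u,\kappa')}{\mathrm{kl}(\bar u,\kappa)}<1.$$
The law of $\Lambda$ does not depend on $a$, so (A.8) and (A.9) give the assertion. If $\bar u=1$, then $\mathbb P_{a,G^\circ}=\mathbb P$ and the proof is complete.

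*Second, if $\bar u>1$, a change to $G^\circ$ in one unknown feature is undetectable.* This is a truncation argument of the kind used for channel resolvability [21]. By (4), we now have $\alpha\to\infty$. Let $\bar{\mathbb P}$ be the average of the $\mathbb P_{a,G^\circ}$ over $a\in\mathcal A$. On the information up to time $s$,
$$\frac{d\bar{\mathbb P}}{d\mathbb P}=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}V_a,$$
where $V_a$ is the likelihood ratio of feature $a$, for $G^\circ$ against $\delta_1$. Under $\mathbb P$, the $V_a$ are independent and identically distributed with mean one.

By lemma 5, (4) and (A.11), the ratio $(\log V_a)/\alpha$ converges in probability under $\mathbb P_{a,G^\circ}$ to a limit less than one. Choose $\gamma$ strictly between that limit and one, and let $V_a'=V_a\mathbf 1\{V_a\le M^\gamma\}$. Under $\mathbb P$,
$$\mathbb E(V_a-V_a')=\mathbb P_{a,G^\circ}(V_a>M^\gamma)\to0,\qquad\mathrm{Var}\Big(\frac1{|\mathcal A|}\sum_aV_a'\Big)\le\frac{M^\gamma}{M-M_0}\to0.$$
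Hence $\mathbb E|d\bar{\mathbb P}/d\mathbb P-1|\to0$. It follows that $\mathbb P(\mathcal E)\le\bar{\mathbb P}(\mathcal E)+o(1)$, which tends to zero by the first step. This completes the proof of theorem 1. ∎
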